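# Principal component-guided regression is minimax for correlated feature groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to shrink a regression toward principal components when the features come in groups that may be arbitrarily correlated with one another. The features are Gaussian, each group has an eigenvalue gap after its first $q$ components, and its coefficients lie in the span of these unknown components. For many groups with individually weak signals, under explicit growth conditions that allow $p\gg n$, we find the minimax prediction risk with its leading constant. It is attained by penalizing the $j$th sample component of each group by the gap $(d_q^2-d_j^2)_+$ between squared singular values, with a vanishing ridge term added for test error. For $q=1$ this is the quadratic penalty of the principal components lasso of Tay, Friedman and Tibshirani, who asked whether it is optimal in any sense. In a large-sample limit with $q=1$, we show that reshaping the penalty increases the worst-case in-sample risk, and that regression on a fixed number of components from each of $K$ groups can lose a factor of order $\sqrt K$. We also analyze a convex variant that selects groups.

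## 1 Introduction

Let $y=X\beta+\epsilon$, where $X$ is $n\times p$ and $\epsilon\sim N(0,\sigma^2I)$. Suppose that the columns fall into $K$ groups, $X=(X_1,\dots,X_K)$, and write $X_k=U_kD_kV_k^T$, with singular values $d_{k1}\ge d_{k2}\ge\cdots$. One often believes that each group acts on the response through its leading principal components (PCs). The direct way to use this belief is to regress $y$ on a few sample PCs from every group, such as the "eigengenes" of Langfelder and Horvath (2007).

Tay, Friedman and Tibshirani (2018) proposed a softer method, the *principal components lasso* (pcLasso). It adds to the lasso criterion a penalty
$$\sum_k\beta_k^TV_kZ_kV_k^T\beta_k,\tag{1}$$
where $Z_k$ is diagonal with entries proportional to $d_{k1}^2-d_{kj}^2$. Their theory covers one group, or mutually orthogonal groups. They close by asking whether this choice of $Z_k$ has any optimality property.

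Work on spectral shrinkage for a single group gives little reason to expect one. There, PC regression is within a constant factor of ridge regression for fixed designs (Dhillon et al. 2013). For random designs with bounded signal-to-noise ratio it dominates, up to constants, all monotone spectral filters (Kim et al. 2026). Lecoiu, Mukherjee and Sur (2026) and Zhao (2026) study other filters that improve on PC regression, again for one group. The assumption that $\beta$ lies in the span of a few population eigenvectors is the envelope model of Cook, Helland and Su (2013).

In this paper we show that the pcLasso penalty is the minimax response to *correlation between groups*. For example, suppose that each group has one leading component, carrying signal variance at most $\sigma^2/K$, and $r$ further components with at most half its eigenvalue. If the groups are independent, risk of order $\sigma^2(K+r)/n$ is attainable. If their correlations are unrestricted, we show that the minimax risk is
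$$(1+o(1))\,\frac{\sigma^2}{n}\Big(K+\frac{r\sqrt K}{2}\Big),\tag{2}$$
provided that $K\to\infty$ and $(K+r\sqrt K)\log n=o(n)$. The pcLasso penalty, used without the $\ell_1$ term, attains (2) in sample, and also on test data after a vanishing ridge term is added.

This is a sharp minimax theorem in the style of Pinsker (1980). In Pinsker's theorem the shape of the shrinkage is inherited from an ellipsoid constraint on the signal. Here the signal has no weight on the lower population components, and the shape comes entirely from the sampling error of the PCs.

## 2 Where the eigenvalue gap comes from

This section is heuristic. Take identical groups with eigenvalues $\lambda_1>\lambda_2>\cdots$, each contributing $a$ times its standardized first PC to the response. Put
$$\rho_j=\frac{\lambda_j}{\lambda_1-\lambda_j}.$$
To first order, the first sample PC contains an unwanted multiple of the $j$th standardized population PC, with standard deviation $\rho_j/\sqrt n$ (Anderson 1963).

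Suppose that the groups have nearly the same first PC, and share their $j$th PC in blocks of size $m$. The errors within a block then add up to $ma\rho_j/\sqrt n$. With $\omega=Z_{jj}/d_j^2$, the fit multiplies the shared direction by $m/(m+\omega)$. Summing variance and squared bias over the $K/m$ blocks gives
$$\frac Kn\cdot\frac{m\,(\sigma^2+a^2\rho_j^2\omega^2)}{(m+\omega)^2}.$$
If we knew that $m=1$, we would take $\omega=\sigma^2/(a\rho_j)^2$. If $m$ is unknown, its worst value is $m=\omega$, which costs
$$\frac K{4n}\Big(\frac{\sigma^2}{\omega}+a^2\rho_j^2\,\omega\Big).$$
This is smallest at $\omega=\sigma/(a\rho_j)$, that is, at $Z_{jj}\approx(\sigma/a)(d_1^2-d_j^2)$.

Section 3 defines the model and the estimator. Section 4 shows that no other correlation pattern is worse and no other estimator is better. Section 5 lists open questions, and the Appendix contains the proofs.

## 3 The model and the estimator

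### 3.1 Set-up

The $n\ge3$ rows of $X$ are independent $N(0,\Sigma)$ vectors, independent of $\epsilon$. Group $k$ has $p_k$ features and covariance matrix $\Sigma_k$, with eigenvalues $\lambda_{k1}\ge\lambda_{k2}\ge\cdots$. Its signal size is $b_k=(\beta_k^T\Sigma_k\beta_k)^{1/2}$.

Fix an integer $q\ge1$ and a number $\kappa\ge2$. Constants $c,C$ depend only on these two. Suppose that $p_k>q$, and that we are given numbers $a_k>0$ and $\kappa\ge\rho_{k,q+1}\ge\dots\ge\rho_{k,p_k}\ge0$. Let $\mathcal P$ be the set of all $(\Sigma,\beta)$ such that, for every $k$:

1. $0<\lambda_{k1}\le\kappa\lambda_{kq}$, and $\lambda_{kj}\le\rho_{kj}(\lambda_{kq}-\lambda_{kj})$ for $j>q$;
2. $\beta_k$ lies in the span of the first $q$ eigenvectors of $\Sigma_k$;
3. $b_k\le a_k$.

Nothing is assumed about the off-diagonal blocks of $\Sigma$. In particular $\Sigma$ may be singular, as it is when overlapping groups are handled by replicating columns. Define
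$$r_k=\sum_{j>q}\rho_{kj},\qquad N=\frac1\sigma\sum_ka_kr_k,\qquad \Phi=\frac{\sigma^2}{n}\Big(qK+\frac N2\Big).$$
The number $r_k$ is an effective rank. Sums of this kind also govern the excess risk of PCA (Reiss and Wahl 2020).

We consider in-sample and test error,
$$R_{\rm in}=\tfrac1nE\|X(\hat\beta-\beta)\|^2,\qquad R_{\rm out}=E(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta).$$
Their minimax values over $\mathcal P$, among all estimators, are denoted by $R^*_{\rm in}$ and $R^*_{\rm out}$.

### 3.2 Definition

Let $A_k=(d_{kq}^2I-X_k^TX_k)_+$, where the subscript denotes the positive part of a symmetric matrix. The estimator minimizes
$$\|y-X\beta\|^2+\sum_k\theta_k\,\beta_k^TA_k\beta_k.\tag{3}$$
For $q=1$ and a common $\theta$, this is pcLasso with its $\ell_1$ weight set to zero. The sample version of $r_k$ is
$$\hat r_k=\sum_{j>q}\hat\rho_{kj},\qquad\hat\rho_{kj}=\frac{d_{kj}^2}{d_{kq}^2-d_{kj}^2}.$$

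## 4 Theoretical properties

We state the results here and prove them in Appendix A.

### 4.1 A finite-sample bound

**Theorem 1.** *Suppose that $\delta=(\max_kr_k+\log n)/n\le c$, and put $\bar r_k=r_k+C\sqrt\delta\,(r_k+1)$. For all $\theta_k>0$ and all $(\Sigma,\beta)\in\mathcal P$, the estimator (3) satisfies*
$$nR_{\rm in}\le\Big(q+\frac1n\Big)K\sigma^2+\frac14\sum_k\bar r_k\Big(\theta_kb_k^2+\frac{\sigma^2}{\theta_k}\Big).$$
*In particular, if $a_k\le\sigma$ and $\theta_k=\sigma/a_k$, then $R_{\rm in}\le(1+C\sqrt\delta)\Phi$.*

The bound needs no restricted eigenvalue condition and does not involve the group sizes.

### 4.2 The minimax risk

Our main result is that $\Phi$ cannot be improved. All parameters except $q$ and $\kappa$ may vary with $n$.

**Theorem 2.** *Let $n\to\infty$ and $K\to\infty$, and assume that*

- *(A1) $\max_ka_k/\sigma\to0$ and $\min_k\sqrt n\,a_k/\sigma\to\infty$;*
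- *(A2) $\max_kr_k=o(n)$ and $(K+N)\log n=o(n)$;*
- *(A3) $\sum_ka_k\sum_{j>q+N}\rho_{kj}=o(\sigma(K+N))$.*

*Then*
$$R^*_{\rm in}=(1+o(1))\Phi\qquad\text{and}\qquad R^*_{\rm out}=(1+o(1))\Phi.$$
*Moreover:*

*(a) The estimator (3) with $\theta_k=\sigma/a_k$ attains this value of $R_{\rm in}$.*

*(b) It attains this value of $R_{\rm out}$ once the term $\tau\sum_k\nu_kd_{kq}^2\|\beta_k\|^2$ is added to (3). Here $\nu_k=\theta_k(r_k+\theta_k)/n$ and $\tau=\{(K+N)\log n/n\}^{1/3}$.*

*(c) If the $a_k$ are equal, then (a) also holds with a common $\theta\in[0,\infty]$ chosen by Mallows' $C_p$. This uses only $q$ and $\sigma$.*

Condition (A1) says that each group may carry a weak but detectable signal. Condition (A3) says that there are enough groups, and it holds whenever $p_k\le q+N$ for all $k$. In the example of Section 1 we have $N=r\sqrt K$, which gives (2). Taking $K$ and $r$ of order $n^{3/5}$ shows that wide data are covered.

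For independent groups, regression on the first $q$ sample PCs of each group has
$$nR_{\rm in}\le qK\sigma^2+C\sum_ka_k^2(r_k+1)\tag{4}$$
under the assumption of Theorem 1. Correlation between groups therefore replaces $a_k^2$ by the much larger $\sigma a_k$.

The next result drops (A3) and allows any number of groups, at the price of a constant factor.

**Theorem 3.** *Let $n\to\infty$, with $K\ge1$ arbitrary. Suppose that the groups have a common size $p_0=o(n)$ and common bounds $\rho_{kj}=\rho_j$. Suppose also that $a_k\le\sigma$ and $\min_k\sqrt n\,a_k/\sigma\to\infty$. Put $S=\sum_ka_k$ and*
$$\Psi=\frac1n\Big\{K\sigma^2+\sum_{j>q}\min\big(\sigma S\rho_j,\ S^2\rho_j^2\big)\Big\}.$$
*If $\Psi=o(\sigma^2)$, then for large $n$ we have $R^*_{\rm in}\ge c\Psi$, and (3) with $\theta_k=\sigma/a_k$ has $\sup_{\mathcal P}R_{\rm in}\le C\Psi$.*

### 4.3 Other quadratic penalties

We now show that the shape of the penalty matters.

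**Theorem 4.** *Let $q=1$. Fix $K$, $\sigma$, $a$ and $1=\lambda_1>\dots>\lambda_{p_0}>0$, and define $\mathcal P$ by $a_k=a$ and $\rho_{kj}=\rho_j=\lambda_j/(1-\lambda_j)$. Consider least squares with a penalty (1), where $Z_k$ is a function of the singular values of $X_k$, with entries in $[0,\infty]$ and $Z_{k,11}=0$. Suppose that $Z_{k,jj}/d_{kj}^2\to\omega_j\in[0,\infty]$ in probability when $\Sigma_k={\rm diag}(\lambda_j)$. Then for all integers $1\le m_j\le K$, with $m_j=1$ if $\omega_j=0$,*
$$\liminf_{n\to\infty}\ n\sup_{\mathcal P}R_{\rm in}\ \ge\ K\sigma^2+\sum_{j\ge2}\Big\lfloor\frac K{m_j}\Big\rfloor\frac{m_j^2(\sigma^2+a^2\rho_j^2\omega_j^2)}{(m_j+\omega_j)^2}.\tag{5}$$
*Terms with $\omega_j=\infty$ are read as limits.*

Take $a=\sigma/\sqrt K$. The pcLasso penalty has $\omega_j=\sqrt K/\rho_j$. By Theorem 1, its limiting excess over $K\sigma^2$ is at most $\frac12\sigma^2\sqrt K\sum_j\rho_j$. We compare this with two alternatives.

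- *A reshaped penalty.* Multiply the $j$th entry of the pcLasso penalty by a fixed $z_j>0$, and take $m_j=\lfloor\omega_j\rfloor$. As $K\to\infty$, the sum in (5) is
$$(1+o(1))\,\frac{\sigma^2\sqrt K}{4}\sum_j\rho_j\Big(z_j+\frac1{z_j}\Big).$$
This is strictly worse unless every $z_j$ equals 1.
- *PC regression with a fixed rank per group.* Here $\omega_j\in\{0,\infty\}$. Taking $m_j=1$ or $K$ accordingly, the sum is at least $\sigma^2K\sum_j\min(1,\rho_j^2)$. With $p_0=K$ and $\rho_j\in[\frac12,1]$, every rank is worse than pcLasso by a factor of order $\sqrt K$.

So the near-optimality of PC regression for a single group does not carry over to fixed-rank PC regression within correlated groups.

### 4.4 Selection of groups

When $K>n$, the term $qK\sigma^2/n$ must be removed by selection. Tay et al. (2018, Section 5.2) suggested, without analysis, a group lasso whose norms are built from their penalty matrices. A version of this idea is rate-optimal. Put $L=\log(nK)$ and minimize the convex function
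$$\frac12\|y-X\beta\|^2+4\sigma\sum_k\Big(\hat r_k\,\beta_k^TA_k\beta_k+L\|X_k\beta_k\|^2\Big)^{1/2}.\tag{6}$$
This estimator uses only $q$ and $\sigma$.

**Theorem 5.** *(a) Assume conditions 1 and 2, $L\ge q$ and $\max_kr_k+L\le cn$. Then (6) satisfies*
$$R_{\rm in}\le C\sigma\sum_kb_k\Big(\frac{r_k}n+\sqrt{\frac Ln}\Big)+\frac{C}{n^2}\Big(\sigma+\sum_kb_k\Big)^2.$$

*(b) Let $r\ge1$ be an integer, and let $p_k\ge q+r$, $K\ge n^2$ and $S\ge\sigma$. Consider all $(\Sigma,\beta)$ with $\sum_kb_k\le S$ that satisfy conditions 1 and 2 for some bounds $\rho_{kj}\le\kappa$ with $r_k\le r$. Suppose that, as $n\to\infty$,*
$$\sigma S\Big(\frac rn+\sqrt{\frac{\log K}n}\Big)=o\Big(\frac{\sigma^2}{\log n}\Big).$$
*Then the left side is the minimax rate of $R_{\rm in}$ over this class, and (6) attains it.*

## 5 Discussion

The penalty $d_1^2-d_j^2$ balances the noise in the response against the sampling error of the PCs, under the least favorable correlation between groups. Several questions remain.

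- *Sparsity within groups.* We do not analyze the feature-level $\ell_1$ term. It should matter when the leading eigenvectors are themselves sparse.
- *Few groups.* Without (A3) we obtain only the rate, in the setting of Theorem 3. We do not know the constant.
- *Small gaps and other distributions.* Our constants depend on $\kappa$. The factor $\frac12$ also uses Gaussian fourth moments.

## Appendix A: Proofs for Section 4

We first prove four lemmas. Rescaling a group changes neither the fits nor the risks, so in all upper bounds we take $\lambda_{kq}=1$. Then
$$\|\Sigma_k\|\le\kappa,\qquad\lambda_{kj}\le\rho_{kj}\ \ (j>q),\qquad{\rm tr}\,\Sigma_k\le C(r_k+1),\qquad\|\beta_k\|\le b_k.$$

We use the following bound of Koltchinskii and Lounici (2017). Let $\hat\Gamma$ be the sample covariance of $n$ independent $N(0,\Gamma)$ vectors. If $\|\Gamma\|\le1$, $x\ge1$ and ${\rm tr}\,\Gamma+x\le n$, then
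$$\|\hat\Gamma-\Gamma\|\le C\sqrt{({\rm tr}\,\Gamma+x)/n}\quad\text{with probability at least }1-e^{-x}.\tag{7}$$

The first lemma concerns one group, and we drop the index $k$. Let $v_j$ be the eigenvectors of $\Sigma$. Let $P$ and $\hat P$ project onto the first $q$ eigenvectors of $\Sigma$ and of $\hat\Sigma=X^TX/n$.

**Lemma 6.** *Let $L\ge\log n$ and $\delta=(r+L)/n\le c$, and put $\bar r=r+C\sqrt\delta(r+1)$. There is an event $\mathcal E$ of probability at least $1-e^{-20L}$ such that:*

*(a) on $\mathcal E$, $\|\hat\Sigma-\Sigma\|+\|\hat P-P\|\le C\sqrt\delta$, $A\succeq cn(I-\hat P)$ and $I-P\preceq C(A/n+\delta I)$;*

*(b) $E[\hat r\,1_{\mathcal E}]\le\bar r$;*

*(c) $E\,\beta^TA\beta\le\bar r\,\beta^T\Sigma\beta$ whenever $P\beta=\beta$;*

*(d) $E[\|\hat Pv_j\|^2\,1_{\mathcal E}]\le C\lambda_j/n$ for $j>q$.*

*Proof.* Put $\Delta=\hat\Sigma-\Sigma$ and $g=1/(1+\kappa)$. The spectrum of $\Sigma$ lies in $[0,1-g]\cup[1,\kappa]$. By (7) we may take $\mathcal E=\{\|\Delta\|\le C\sqrt\delta\}$, where $C\sqrt\delta\le g/4$.

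For $f$ analytic on the disc $|z|\le1-g/2$, define
$$f[M]=\frac1{2\pi i}\oint_{|z|=1-g/2}f(z)(z-M)^{-1}dz.$$
For $M=\Sigma$, and on $\mathcal E$ for $M=\hat\Sigma$, this sets the first $q$ eigenvalues to zero and applies $f$ to the others. The resolvent identity gives, on $\mathcal E$,
$$\|f[\hat\Sigma]-f_0[\Sigma]\|\le C\sup|f-f_0|+C\sqrt\delta\,\sup|f_0|.\tag{8}$$

(a) Taking $f=f_0=1$ bounds $\hat P-P$. The sample gap $\hat\lambda_q-\hat\lambda_{q+1}$ is at least $g/2$, which gives the bound on $A$. Finally, $I-P\preceq2(I-\hat P)+2\|\hat P-P\|^2I$.

(b) Take $f(z)=1/(\hat\lambda_q-z)$ and $f_0(z)=1/(1-z)$. On $\mathcal E$,
$$\hat r={\rm tr}(\hat\Sigma f[\hat\Sigma])\le{\rm tr}(\hat\Sigma f_0[\Sigma])+C\sqrt\delta\,{\rm tr}\,\hat\Sigma.$$
The right side is nonnegative and has mean at most $\bar r$.

(c) Reflecting the rows of $X$ in $v_i^\perp$ preserves their law, so $E\,v_i^TAv_{i'}=0$ for $i\ne i'$. It is therefore enough to treat $\beta=v_i$ with $i\le q$. Take
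$$f(z)=\frac{\hat\lambda_q-z}{(\lambda_i-z)^2},\qquad f_0(z)=\frac{1-z}{(\lambda_i-z)^2}.$$
Since $\Delta v_i=(\hat\Sigma-\lambda_i)v_i$, on $\mathcal E$ we have
$$\tfrac1nv_i^TAv_i=(\Delta v_i)^Tf[\hat\Sigma]\Delta v_i\le(\Delta v_i)^Tf_0[\Sigma]\Delta v_i+C\sqrt\delta\,\|\Delta v_i\|^2.$$
Now $nE(v_j^T\Delta v_i)^2=\lambda_i\lambda_j$ for $j\ne i$, and $nE\|\Delta v_i\|^2\le C(r+1)$. As $\lambda_i\ge1$,
$$E[v_i^TAv_i1_{\mathcal E}]\le\lambda_i\sum_{j>q}\frac{\lambda_j(1-\lambda_j)}{(\lambda_i-\lambda_j)^2}+C\sqrt\delta(r+1)\le\lambda_i\bar r.$$
Off $\mathcal E$, use $v_i^TAv_i\le n\,{\rm tr}\,\hat\Sigma$. By Cauchy–Schwarz this adds at most $Cn(r+1)e^{-10L}$, which is absorbed in $\bar r$.

(d) We use a leave-one-out argument, as in Abbe et al. (2020). Let $x=Xv_j$. Let $\Pi$ and $\Pi'$ project onto the first $q$ eigenvectors of $XX^T$ and of $XX^T-xx^T$. Then $\Pi'$ is independent of $x$, so $E\|\Pi'x\|^2=q\lambda_j$.

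On $\mathcal E$, the $q$th eigenvalue of $XX^T-xx^T$ is at least $n(1-g/4)$, and the $(q+1)$th eigenvalue of $XX^T$ is at most $n(1-3g/4)$. The Davis–Kahan theorem gives $\|\Pi-\Pi'\|\le C\|x\|\,\|\Pi'x\|/n$. Since $\|x\|^2\le2n$, it follows that $\|\Pi x\|\le C\|\Pi'x\|$. Finally, $\|\hat Pv_j\|^2\le\|\Pi x\|^2/d_q^2\le2\|\Pi x\|^2/n$. ∎

**Lemma 7.** *Let $Q\succeq\bigoplus_k\theta_kA_k$, and let $H=X(X^TX+Q)^+X^T$ be the hat matrix for the penalty $\beta^TQ\beta$. Then, for every $\beta$,*
$$\|(I-H)X\beta\|^2\le\tfrac14\beta^TQ\beta,\qquad{\rm tr}\,H^2\le qK+\tfrac14\sum_k\frac{\hat r_k}{\theta_k},\qquad{\rm tr}\,H\le qK+\sum_k\frac{\hat r_k}{\theta_k}.$$

*Proof.* Let $\bar\beta$ be a solution for the noiseless response $X\beta$, so that $X^TX(\beta-\bar\beta)=Q\bar\beta$. Then
$$\|X(\beta-\bar\beta)\|^2=(\beta-\bar\beta)^TQ\bar\beta\le\tfrac14\beta^TQ\beta.$$

The minimum of the penalized criterion is $y^T(I-H)y$, so $H$ decreases as $Q$ increases. For the traces we may therefore take $Q=\bigoplus\theta_kA_k$.

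Let $u_{kj}$ be the left singular vectors of $X_k$. A fit $\sum c_{kj}u_{kj}$ pays the penalty $\sum_k\sum_{j>q}\theta_kc_{kj}^2/\hat\rho_{kj}$. Let $\Pi$ project onto the span of the $u_{kj}$ with $j\le q$. Eliminating these unpenalized directions gives
$$H=\Pi+D(I+D)^{-1},\qquad D=(I-\Pi)\Big(\sum_k\sum_{j>q}\frac{\hat\rho_{kj}}{\theta_k}u_{kj}u_{kj}^T\Big)(I-\Pi).\tag{9}$$
Now use ${\rm tr}\,D\le\sum_k\hat r_k/\theta_k$, together with $x^2/(1+x)^2\le x/4$ and $x/(1+x)\le x$. ∎

The lower bounds come from designs in which groups share features. An *assignment to $M$ slots* consists of a one-to-one map $\pi_k$ for each group, from an initial segment of $\{q+1,\dots,p_k\}$ into $\{1,\dots,M\}$. The *load* of slot $t$ is
$$s_t=\sum_{(k,j):\,\pi_k(j)=t}a_k\rho_{kj}.$$

**Lemma 8.** *If at most $M$ indices are to be assigned from each group, there is an assignment whose loads differ by at most $\kappa\max_ka_k$.*

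*Proof.* Pad each list $(a_k\rho_{kj})_j$ with zeros to length $M$. Treat the groups in turn, giving larger entries to slots with smaller current loads. By induction, the difference of two new loads is a difference of two numbers in $[0,\kappa\max_ka_k]$. ∎

**Lemma 9.** *Let $n\to\infty$ with $K+M=o(n)$, $a_k\le\sigma$ and $\min_k\sqrt n\,a_k/\sigma\to\infty$. For any assignment to $M$ slots, both $R^*_{\rm in}$ and $R^*_{\rm out}$ are at least*
$$\frac{1-o(1)}n\Big\{qK\sigma^2+\sum_t\psi(s_t)\Big\},\qquad\psi(s)=\frac{\sigma^2s^2}{\sigma^2+s^2}.$$
*The in-sample bound holds for arbitrary estimates of the vector $X\beta$.*

*Proof.* Fix a small $\eta>0$. All $o(1)$ terms are for fixed $\eta$ and are uniform in the parameters below.

*Step 1: the design.* Let $z$, $e_{ki}$ ($k\le K$, $i\le q$) and $w_t^0$ ($t\le M$) be independent standard normal variables. Put
$$w_t=w_t^0+\alpha_tz,\qquad|\alpha_t|\le\frac1{\eta\sqrt n}.$$
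Then $\|\alpha\|=o(1)$, so $\xi=(z,e,w)$ has covariance $I+o(1)$ in operator norm. Let $\ell_{kj}=(1-\eta)\rho_{kj}/(1+\rho_{kj})$. The features of group $k$ are
$$z_k=\sqrt{1-\eta}\,z+\sqrt\eta\,e_{k1},\qquad e_{k2},\dots,e_{kq},\qquad\sqrt{\ell_{kj}}\,w_{\pi_k(j)}\ \ (j\text{ assigned}),$$
and its other features are zero. Thus the feature vector is a fixed linear function of $\xi$. We let the estimator observe $\xi$.

The features $e_{k2},\dots,e_{kq}$ are independent of the rest and contribute eigenvalues equal to 1. The feature $z_k$ and the assigned features have covariance matrix
$$hh^T+{\rm diag}\big(\eta,(\ell_{kj})_j\big),\qquad h=\big(\sqrt{1-\eta},\ (\sqrt{\ell_{kj}}\,\alpha_{\pi_k(j)})_j\big).$$
Its largest eigenvalue $\Lambda_k\ge1$ solves
$$\frac{1-\eta}{\Lambda_k-\eta}+\sum_j\frac{\ell_{kj}\,\alpha_{\pi_k(j)}^2}{\Lambda_k-\ell_{kj}}=1.\tag{10}$$
The sum is at most $\kappa\|\alpha\|^2$, so $\Lambda_k=1+o(1)$. By interlacing with the submatrix that omits $z_k$, the remaining eigenvalues are bounded, in order, by $(1+\|\alpha\|^2)\ell_{kj}\le\rho_{kj}/(1+\rho_{kj})$. So condition 1 holds for large $n$.

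*Step 2: the signal.* The eigenvector for $\Lambda_k$ is proportional to $\{\Lambda_k-{\rm diag}(\eta,(\ell_{kj})_j)\}^{-1}h$. Scale it to have first coordinate 1. Its score is then $z_k+\sum_t\Omega_{tk}w_t$, where
$$\Omega_{\pi_k(j),k}=\alpha_{\pi_k(j)}F_{kj}(\Lambda_k),\qquad F_{kj}(\Lambda)=\frac{(\Lambda-\eta)\,\ell_{kj}}{\sqrt{1-\eta}\,(\Lambda-\ell_{kj})},$$
and the other entries of $\Omega$ are zero. We have $F_{kj}(\Lambda_k)=\rho_{kj}(1+O(\eta))$ and $|F_{kj}'(\Lambda_k)|\le C$. In particular, each column of $\Omega$ has norm $o(1)$.

Choose $\beta_k$ so that the signal from group $k$ is
$$\gamma_{k1}\Big(z_k+\sum_t\Omega_{tk}w_t\Big)+\sum_{i=2}^q\gamma_{ki}e_{ki},$$
with $\gamma_{k1}\in[(1-2\eta)a_k,(1-\eta)a_k]$ and $\gamma_{ki}\in[0,\eta a_k/q]$ for $i\ge2$. Then conditions 2 and 3 hold for large $n$.

The total signal is $\xi^T\mu$, with $\mu=(B\gamma,\Omega\gamma)$. Here $\Omega$ is padded with zero columns, and $B$ is a fixed matrix that gives the coefficients of $(z,e)$. It satisfies $B^TB\succeq\eta I$.

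*Step 3: the prior.* Give the coordinates of $(\alpha,\gamma)$ independent squared-cosine priors on their intervals. On an interval of length $l$, this prior has Fisher information $4\pi^2/l^2$. That is $\pi^2\eta^2n$ for $\alpha_t$, and $o(n/\sigma^2)$ for $\gamma_{ki}$.

We use the van Trees inequality (Gill and Levit 1995; see Wahl 2021 for its use in PCA). For a smooth functional $\phi$, a fixed direction $v$ and any estimator $\hat\phi$,
$$E(\hat\phi-\phi)^2\ge\frac{(E\,\partial_v\phi)^2}{E\,I_v+J_v}.\tag{11}$$
Here $I_v$ and $J_v$ are the Fisher informations of the data and of the prior in direction $v$.

*Step 4: the slots.* Let $t=\pi_k(j)$. Differentiating (10) gives $|\partial\Lambda_k/\partial\alpha_t|\le C\rho_{kj}|\alpha_t|$. Hence the derivative of the $k$th column of $\Omega$ with respect to $\alpha_t$ is within $C\rho_{kj}(\eta+\|\alpha\|^2)$ of $\rho_{kj}\mathbf 1_t$, where $\mathbf 1_t$ is the coordinate vector of $w_t$. Groups that do not use slot $t$ contribute nothing. So, for large $n$,
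$$\Big\|\frac{\partial\mu}{\partial\alpha_t}-s_t\mathbf 1_t\Big\|\le C\eta s_t.$$
The observations of $\xi$ carry information $n$ about $\alpha_t$. The responses add at most $(1+C\eta)ns_t^2/\sigma^2$. Applying (11) to the coordinate $\mu_t=\mathbf 1_t^T\mu$ gives
$$E(\hat\mu_t-\mu_t)^2\ge(1-C\eta)\,\psi(s_t)/n.\tag{12}$$

*Step 5: the leading components.* Let $v_1,\dots,v_{qK}$ be the columns of $(B^TB)^{-1/2}$. The vectors $Bv_l$ are orthonormal, and $\phi_l=(Bv_l)^TB\gamma$ satisfies $\partial_{v_l}\phi_l=1$. Also
$$I_{v_l}+J_{v_l}\le(1+o(1))\frac n{\sigma^2}\big(1+\|\Omega v_l\|^2\big),\qquad\sum_l\|\Omega v_l\|^2\le\frac{\|\Omega\|_F^2}\eta=o(K).$$
By (11) and the harmonic–arithmetic mean inequality, the Bayes risks for the $\phi_l$ sum to at least $(1-o(1))qK\sigma^2/n$. The $\phi_l$ and the $\mu_t$ are coordinates of $\mu$ in one orthonormal system. Therefore every estimator satisfies
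$$E\|\hat\mu-\mu\|^2\ge\frac{1-C\eta-o(1)}n\Big\{qK\sigma^2+\sum_t\psi(s_t)\Big\}.$$

*Step 6: the two losses.* Any $\hat\beta$ defines a $\hat\mu$, and its test loss is $(1+o(1))\|\hat\mu-\mu\|^2$.

Any estimate of $X\beta$ is improved by projecting it onto the span of the observed columns of $\xi$, and this again defines a $\hat\mu$. By (7), its in-sample loss is at least $(1-\eta)\|\hat\mu-\mu\|^2$ outside an event of probability $n^{-20}$. All values of $\mu$ lie in the ball of radius $2K\sigma$, and projecting $\hat\mu$ onto this ball reduces $\|\hat\mu-\mu\|$. The exceptional event therefore costs at most $16K^2\sigma^2n^{-20}=o(\sigma^2/n)$.

Now let $\eta\to0$. ∎

### A.1 Proof of Theorem 1

Given $X$, the expected squared error is $\|(I-H)X\beta\|^2+\sigma^2{\rm tr}\,H^2$. Let $\mathcal E_k$ be the events of Lemma 6 with $L=\log n$. By Lemmas 7 and 6(c), the first term has mean at most $\frac14\sum_k\theta_k\bar r_kb_k^2$. Since ${\rm tr}\,H^2\le n$ always,
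$${\rm tr}\,H^2\le qK+\frac14\sum_k\frac{\hat r_k1_{\mathcal E_k}}{\theta_k}+n\sum_k1_{\mathcal E_k^c}.$$
Taking expectations and using Lemma 6(b) proves the bound. The last statement follows from $b_k\le a_k$ and $\sum_ka_k\le K\sigma$. ∎

To prove (4), note that the squared bias of PC regression is at most $\|\sum_kX_k(I-\hat P_k)\beta_k\|^2$. For independent groups, the summands are independent and symmetric. The $k$th has squared norm at most $C\beta_k^TA_k\beta_k$ on $\mathcal E_k$, and at most $\|X_k\beta_k\|^2$ always. Now apply Lemma 6(c).

### A.2 Proof of Theorem 2

*Lower bound.* Take $M=\lfloor N\rfloor$ and assign the indices $j\le q+M$ by Lemma 8. The loads differ by $o(\sigma)$, by (A1). They sum to $\sigma N-o(\sigma(K+N))$, by (A3). Hence $\sum_t(\sigma-s_t)_+=o(\sigma(K+N))$.

The function $\psi$ is increasing and $\sigma$-Lipschitz, with $\psi(\sigma)=\sigma^2/2$. Since $K\to\infty$,
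$$\sum_t\psi(s_t)\ge\tfrac12\sigma^2N-o(\sigma^2(K+N)).$$
Lemma 9 now gives the lower bound for both losses.

*Part (a)* follows from Theorem 1.

*Part (b).* Let $Q=\bigoplus_k(\theta_kA_k+\tau\nu_kd_{kq}^2I)$. Since $Ed_{kq}^2\le Cn$, the added term increases $E\beta^TQ\beta$ by at most
$$C\tau\sum_ka_k^2\theta_k(r_k+\theta_k)=C\tau\sigma^2(N+K).$$
As $\tau\to0$, the proof of Theorem 1 still gives $R_{\rm in}\le(1+o(1))\Phi$.

Put $h=\hat\beta-\beta=(X^TX+Q)^{-1}(X^T\epsilon-Q\beta)$ and $W=h^T(X^TX+Q)h$. By Lemmas 6 and 7,
$$E[W\mid X]\le\beta^TQ\beta+\sigma^2{\rm tr}\,H,\qquad EW\le Cn\Phi.\tag{13}$$

We compare $Q$ with the nonrandom matrix
$$Q_0=\frac\tau{\log n}\bigoplus_k\theta_k(I-P_k).$$
For large $n$ we have $\theta_k\ge1$, and so $\theta_k(r_k+\log n)/(n\log n)\le\nu_k$. On $\bigcap_k\mathcal E_k$, Lemma 6(a) and $d_{kq}^2\ge n/2$ therefore give $Q_0\preceq CQ/n$.

The calculation behind (9), with $\Sigma^{1/2}$ in place of $X$, gives
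$${\rm tr}\{\Sigma(\Sigma+Q_0)^+\}\le qK+\frac{\log n}\tau\sum_k\frac{r_k}{\theta_k}\le Cn\tau^2.$$
Apply (7) to the rows of $X$ multiplied by $\{(\Sigma+Q_0)^+\}^{1/2}$. With probability at least $1-n^{-20}$ we obtain $\Sigma-\hat\Sigma\preceq C\tau(\Sigma+Q_0)$. On the intersection of these events,
$$h^T\Sigma h\le h^T\hat\Sigma h+C\tau W/n.$$
By (13), the right side has mean at most $(1+o(1))\Phi$.

The remaining event depends only on $X$ and has probability at most $n^{-19}$. On it we use
$$h^T\Sigma h\le\kappa K\|h\|^2\le\frac{\kappa K}\tau\,W\max_k\frac n{d_{kq}^2}.$$
Each $n/d_{kq}^2$ has bounded fourth moment, because $d_{kq}$ is at least the smallest singular value of an $n\times q$ standard Gaussian matrix. By (13), $E[W\mid X]\le C\sigma^2(n+\sum_k\|X_k\|_F^2)$, which has $L^4$ norm at most $C\sigma^2n^3$. As $K\le n$ and $1/\tau\le n$, the variable $E[h^T\Sigma h\mid X]$ has $L^2$ norm at most $C\sigma^2n^6$. By Cauchy–Schwarz, the remaining event contributes $o(\sigma^2/n)$.

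*Part (c).* By (9), the hat matrices $H_\theta$, $\theta\in[0,\infty]$, form a closed, commuting, totally ordered family between $0$ and $I$. For such a family, Kneip (1994) shows that the root of the unnormalized risk of the $C_p$ choice exceeds that of the best member by at most $C\sigma$. Apply this given $X$, average over $X$, and use $n\Phi/\sigma^2\to\infty$. ∎

### A.3 Proof of Theorem 3

Call an index $j>q$ *large* if $S\rho_j\ge\sigma$, and *small* otherwise. Put
$$T_1=S\sum_{\rm large}\rho_j,\qquad T_2=S^2\sum_{\rm small}\rho_j^2,$$
so that $n\Psi=K\sigma^2+\sigma T_1+T_2$.

*Lower bound.* Give each small index its own slot, shared by all groups. These slots contribute $\sum_{\rm small}\psi(S\rho_j)\ge T_2/2$.

There are at most $T_1/\sigma$ large indices. If there are any, assign them to $\lfloor T_1/\sigma\rfloor$ further slots by Lemma 8. These loads have average in $[\sigma,2\sigma]$ and maximum at most $(2+\kappa)\sigma$. They therefore contribute at least $c\sum_t s_t^2\ge c\sigma T_1$. The total number of slots is $o(n)$, so Lemma 9 applies.

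*Upper bound.* Work on the event that $\mathcal E_k$ holds and $\hat\Sigma_k\preceq2\Sigma_k$ for every $k$. By (7) and $p_0=o(n)$, its complement has probability at most $2Kn^{-20}$. The complement is negligible, since the conditional squared error is at most $\|X\beta\|^2+n\sigma^2$.

On this event $\hat\rho_{kj}\le C\rho_j$. Split $D=D_1+D_2$ in (9) according to large and small indices. Then ${\rm tr}\,D_1\le CT_1/\sigma$ and $\|D_2\|_F^2\le CT_2/\sigma^2$. By the resolvent identity,
$$\|D(I+D)^{-1}\|_F\le\|D_1(I+D_1)^{-1}\|_F+\|D_2\|_F\le({\rm tr}\,D_1)^{1/2}+\|D_2\|_F.$$
So $\sigma^2{\rm tr}\,H^2\le Cn\Psi$.

For the bias, note that $\|\hat P_k-P_k\|\le\frac12$. Hence there is a vector $w_k$ with $P_kw_k=0$ such that $\beta_k+w_k$ lies in the range of $\hat P_k$, and $\|\beta_k+w_k\|\le2a_k$. By Lemma 6(d), its coordinates in the population eigenbasis satisfy $E[w_{kj}^21_{\mathcal E_k}]\le Ca_k^2\rho_j/n$.

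The vector $\beta+w$ is unpenalized, so $(I-H)X\beta=-(I-H)Xw$. Split $w=w'+w''$ into large and small coordinates. By Lemma 7,
$$\|(I-H)Xw'\|^2\le Cn\sum_k\theta_k\|w_k'\|^2,$$
which has mean at most $C\sigma T_1$ on our event. Also $\|X_kw_k''\|^2\le2n\sum_{\rm small}\rho_jw_{kj}^2$. By Minkowski's inequality, $\|Xw''\|^2$ has mean at most $CT_2$ on our event. ∎

### A.4 Proof of Theorem 4

For each $j\ge2$, split the groups into $\lfloor K/m_j\rfloor$ blocks of size $m_j$, and make any leftover groups singleton blocks. Attach a variable $w_t$ to each block $t$. Let $z$, the $e_k$ and the $w_t$ be independent standard normal variables.

The first feature of group $k$ is $z_k=\sqrt{1-\eta}\,z+\sqrt\eta\,e_k$. Its $j$th feature is $\sqrt{\lambda_j}\,w_t$, where $t$ is its block for $j$. Take $\beta_k=(a,0,\dots,0)^T$. This pair belongs to $\mathcal P$.

Let $G$ be the data matrix of $(z,e,w)$. Use the columns of $G(G^TG)^{-1/2}$ as an orthonormal basis of its column space. As $n\to\infty$, each $u_{kj}$ converges in probability, up to sign, to the unit vector that represents $z_k$ or $w_t$.

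The limits of the directions with vanishing penalty are linearly independent, because $\eta>0$ and $m_j=1$ when $\omega_j=0$. So the hat matrix is continuous at the limit. Its limit is the identity on the span of the $z_k$, and it multiplies $w_t$ by $h_j=m_j/(m_j+\omega_j)$ for a full block. The variance term thus converges to at least $\sigma^2(K+\sum_j\lfloor K/m_j\rfloor h_j^2)$.

Scale the first sample eigenvector $\hat v_k$ to have first coordinate 1. By the eigenvector equation, its $j$th coordinate is
$$\frac{\sqrt{\lambda_j}\,\zeta_{kt}}{\sqrt n\,(1-\lambda_j)}+O_P(1/n),\qquad\zeta_{kt}=\frac1{\sqrt n}\sum_{i=1}^nz_{ik}w_{it}.$$
Since $(I-H)X_k\hat v_k=0$, the coordinate of $(I-H)X\beta$ along $w_t$, for a full block, is
$$-(1-h_j)\,a\rho_j\sum_{k\in t}\zeta_{kt}+o_P(1).$$
The sum over $k$ is asymptotically normal with variance at least $(1-\eta)m_j^2$. Fatou's lemma, followed by $\eta\to0$, gives (5). ∎

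### A.5 Proof of Theorem 5

(a) Write the penalty in (6) as ${\rm pen}(\beta)=4\sigma\sum_k\|\beta_k\|_{(k)}$. By Cauchy–Schwarz,
$$(\epsilon^TX_kh_k)^2\le\|h_k\|_{(k)}^2\sum_{j:\,d_{kj}>0}c_{kj}(u_{kj}^T\epsilon)^2,\qquad c_{kj}=\frac{d_{kj}^2}{\hat r_k(d_{kq}^2-d_{kj}^2)_++Ld_{kj}^2}.$$
We have $c_{kj}\le1/L$ and $\sum_jc_{kj}\le1+q/L\le2$.

By Laurent and Massart (2000, Lemma 1), a sum of independent $\chi^2_1$ variables with weights $c_j\ge0$ exceeds $\sum c_j+2(x\sum c_j^2)^{1/2}+2x\max c_j$ with probability at most $e^{-x}$. For $x=4L$ this threshold is below 16. Hence, with probability at least $1-Ke^{-4L}$, we have $\epsilon^TXh\le{\rm pen}(h)$ for all $h$. The optimality condition for (6) then gives
$$\|X(\hat\beta-\beta)\|^2\le\epsilon^TX(\hat\beta-\beta)+{\rm pen}(\beta)-{\rm pen}(\hat\beta)\le2\,{\rm pen}(\beta).$$
By Lemma 6(b), Lemma 6(c) and Cauchy–Schwarz,
$$E[\|\beta_k\|_{(k)}1_{\mathcal E_k}]\le b_k(\bar r_k+\sqrt{nL}).$$
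This gives the first term of the bound. The excluded events have total probability at most $2n^{-4}$. On them use $\|X\hat\beta\|\le\|y\|$ and Cauchy–Schwarz, which gives the second term.

(b) The upper bound follows from (a).

For the first term of the lower bound, use $K_0=\lceil n^{1/4}S/\sigma\rceil$ groups with $a_k=S/K_0$, and with $\rho_{kj}=1$ for $r$ indices and zero for the others. Let the remaining groups be independent of these and carry no signal. Then $N=Sr/\sigma\ge r$, and (A1)–(A3) hold for the $K_0$ groups. The lower bound in Section A.2, which covers arbitrary estimates of $X\beta$, gives $c\sigma Sr/n$.

For the second term, let the first $q$ features of all groups be independent standard normal variables, and let the others be zero. The class then contains the $\ell_1$ ball of radius $S$ for an $n\times K$ standard Gaussian design. Put $s=\lfloor(S/\sigma)\sqrt{n/\log K}\rfloor$. Then $1\le s\le\sqrt K$ and $s\log K=o(n)$. So, with probability tending to one, the design divided by $\sqrt n$ is a near-isometry on $2s$-sparse vectors. Fano's inequality, applied to $s$-sparse vectors with entries $\pm c\sigma\sqrt{\log K/n}$ as in Raskutti, Wainwright and Yu (2011), gives the lower bound $c\sigma^2s\log K/n$. This is of order $\sigma S\sqrt{\log K/n}$. ∎
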